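# Correlations of Order 2L Determine Every Band-Limited Signal up to Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation invariant models of spherical images, volumes and atomic environments expand their input in spherical harmonics up to a degree $L$ and contract products of the coefficients. Products of three factors often determine a *generic* input. The number of factors needed to determine *every* input has remained open, with a linear lower bound and polynomial upper bounds of high degree. We prove that it is exactly $2L$ for all sufficiently large $L$, regardless of the number of channels. The proof rests on a classification of the hard instances. For an absolute constant $\varepsilon>0$, two signals whose correlations agree up to order $L^{1-\varepsilon}$ differ only by a rotation and by phase shifts of their Fourier modes around one axis. Up to an error of $L^{1-\varepsilon}$, they are separated at the same order as in the resulting planar problem. It follows that the worst-case sample complexity of distinguishing $\mathrm{SO}(3)$-orbits at noise level $\sigma$ is of order $\sigma^{4L}$, and that reflection invariant descriptors need order $4L-O(1)$.

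## 1 Introduction

A physical quantity that does not depend on the orientation of a system is obtained by coupling angular momenta to zero. The more angular momenta one couples, the finer the geometric information that the resulting scalars carry.

Invariant machine learning uses the same construction. The input is expanded in spherical harmonics of degree at most $L$, and products of $n$ coefficients are contracted with Clebsch-Gordan coefficients to *correlations of order $n$*. The power spectrum and the bispectrum are the cases $n=2$ and $n=3$ (Bartók et al., 2013). Higher orders are computed by the atomic cluster expansion (Drautz, 2019) and by Clebsch-Gordan networks (Kondor et al., 2018). If two inputs share all computed correlations, no readout can tell them apart. In statistics, the first order at which two signals differ also fixes how many noisy, randomly rotated copies are needed to distinguish them (Bandeira et al., 2023).

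We ask which order separates all inputs that are not rotations of each other. For planar rotations the answer is $2L-1$. For $\mathrm{SO}(3)$, the planar examples still give a lower bound, but the published upper bounds we know of come from the invariant theory of binary forms and grow like $L^6$. Since the order is an exponent in the sample complexity, its exact value matters.

Our contributions are as follows:

- Theorem 4.1 *reduces the three-dimensional problem to a planar one*. Every pair of signals that needs order above $L^{1-\varepsilon}$ has a distinguished axis, and the symmetries of that axis determine the required order up to $L^{1-\varepsilon}$.
- Theorem 4.2 shows that the *worst-case order is exactly $2L$* for large $L$.
- We derive the exact worst-case sample complexity exponent for $\mathrm{SO}(3)$, and the worst-case order for $\mathrm O(3)$ up to an additive constant.

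**Outline.** Section 2 states the problem and recalls the planar case. Section 3 introduces the notions used in the main theorems of Section 4. Sections 5 and 6 discuss earlier work and applications. The main text outlines the proofs of the upper bounds, and the appendix gives them in full.

## 2 Invariant Correlations and their Separating Power

**Band-Limited Signals.** Let $G=\mathrm{SO}(3)$. We write $V_l$ for its complex irreducible representation of spin $l$, with standard basis $e^l_{-l},\dots,e^l_l$. The real form $V_l^{\mathbb R}$ consists of the vectors with $f_{-m}=(-1)^m\overline{f_m}$. A *signal space of band limit $L$* is a finite direct sum
$$V=\bigoplus\nolimits_c V^{\mathbb R}_{l_c},\qquad l_c\le L .$$
The summands are called *channels*, and each spin may occur any number of times. Real functions on a single sphere correspond to $W_L=V_0^{\mathbb R}\oplus\dots\oplus V_L^{\mathbb R}$.

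**Correlations.** The correlations of order $n$ span the homogeneous invariant polynomials of degree $n$ on $V$, so we work with polynomials. Complex coefficients are allowed, since one can pass to real and imaginary parts.

**Definition 2.1 (Separating Order).** Let $H\le G$ be closed and let $v,w\in V$ lie in different $H$-orbits. Then $D_H(v,w)$ is the least degree of an $H$-invariant polynomial that takes different values at $v$ and $w$. We write $D=D_G$. The supremum of $D(v,w)$ over all signal spaces of band limit $L$ and all such pairs is denoted by $\nu(L)$.

**The Planar Case.** The corresponding question for the circle is settled (Lambert, 1987; Bandeira et al., 2020).

**Theorem 2.2 (Planar Rotations).** *For $L\ge2$, invariants of degree $2L-1$ are necessary and sufficient to separate the $\mathrm{SO}(2)$-orbits of real trigonometric polynomials of degree at most $L$.*

The hardest signals have only the Fourier coefficients $\zeta_{\pm L}$ and $\zeta_{\pm(L-1)}$. Their relative phase first appears in the monomial $\zeta_L^{L-1}\zeta_{-(L-1)}^{L}$.

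## 3 Building Blocks of Separating Invariants

This section introduces the planar structure attached to an axis and the tool that turns invariants of a subgroup into invariants of $G$.

**Weights and Twists.** Fix an axis, given by a unit vector $u$. Let $T\cong \mathrm{SO}(2)$ be the group of rotations about $u$, with Hermitian generator $\mathsf J_u$. Let $\tau$ be a half-turn that reverses $u$, and put $N=T\cup\tau T\cong\mathrm O(2)$. We take the standard bases with respect to $u$. Then $\mathsf J_ue^l_m=me^l_m$, the half-turn exchanges the eigenvalues $\pm m$, and $\tau e^l_0=(-1)^le^l_0$.

Let $v_m$ be the component of $v\in V$ with eigenvalue $m$, collected over all channels. The *weights* of $v$ are the $m$ with $v_m\ne0$. We write $S$ for the set of positive weights of $v$ and put $k=|S|$. We write $E_S\subseteq V\otimes\mathbb C$ for the sum of the eigenspaces with $m\in\{0\}\cup\pm S$.

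**Definition 3.1 (Twist).** A signal $w$ is a *twist* of $v$ if $w_0=v_0$ and $w_a=\theta_av_a$ with $|\theta_a|=1$ for all $a>0$.

The $T$-invariants of degree at most two record exactly $v_0$ and the matrices $v_av_a^*$. They therefore agree at $v$ and $w$ if and only if $w$ is a twist of $v$.

**Relations.** The *relation lattice* of $v$ is
$$\Lambda=\Big\{r\in\mathbb Z^S:\sum\nolimits_a r_aa=0\Big\},\qquad\text{with length } |r|=\sum\nolimits_a|r_a| .$$
A twist defines the character $\chi(r)=\prod_a\theta_a^{r_a}$ of $\Lambda$. By duality for tori, the twist lies in $Tv$ if and only if $\chi=1$.

**Covariants and their Cost.** A *covariant of type $J$* is a $G$-equivariant polynomial map $V\to V_J$.

**Definition 3.2 (Cost).** Given $v,w\in V$, a vector $p\in V_J$ has *cost* at most $s$ if some covariant $F$ of degree at most $s$ satisfies $F(v)=F(w)=p$.

**Definition 3.3 (Rank).** Let $G$ act on polynomial maps between representations by $(gP)(x)=gP(g^{-1}x)$. A map $P$ has *rank* at most $J$ if the representation it generates contains only spins at most $J$.

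This is the notion of rank used for spherical tensor operators. Covariants have rank $0$, and $\mathsf J_u$ has rank at most $1$. Rank is subadditive under tensor products and under composition with linear maps. In particular, a scalar polynomial of degree $n$ on $V$ has rank at most $nL$.

**Lemma 3.4 (Transfer).** *Let $H\le G$ be closed, and suppose that all $H$-fixed vectors in $V_0,\dots,V_J$ have cost at most $s$. Let $P:V\to V_i$ be an $H$-equivariant polynomial map of degree at most $n$ and rank at most $J$. Then some covariant of degree at most $n+s$ agrees with $P$ at $v$ and at $w$.*

*Proof.* Write $P=\sum_t\Phi_t(p_t)$, where $p_t\in V_{J_t}$, $J_t\le J$, and $\Phi_t$ intertwines $V_{J_t}$ with the polynomial maps of degree at most $n$. After averaging over $H$, each $p_t$ is $H$-fixed. Choose covariants $F_t$ of degree at most $s$ with $F_t(v)=F_t(w)=p_t$. Then $x\mapsto\sum_t\Phi_t(F_t(x))(x)$ is the required covariant. ∎

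## 4 A Sharp Degree Bound for Rotation Invariants

We can now state the main results.

**Theorem 4.1 (Reduction to the Plane).** *There are absolute constants $\varepsilon>0$ and $L_0$ with the following property. Let $V$ have band limit $L\ge L_0$, and let $v,w\in V$ lie in different orbits, with $D(v,w)>L^{1-\varepsilon}$. Then there is an axis such that, after rotating $w$, the signal $w$ is a twist of $v$ and*
$$D_N(v,w)\ \le\ D(v,w)\ \le\ D_N(v,w)+L^{1-\varepsilon}.$$
*Moreover, $D_N(v,w)\le 30L/k+2$. Unless $S$ consists of two coprime integers, also $D_N(v,w)\le1.9L+2$.*

**Theorem 4.2 (Exact Separating Order).** *For all $L\ge L_0$ we have $\nu(L)=2L$. This value is attained in $W_L$.*

*Outline of the upper bounds.* The full proofs are in Appendices A to E. They have five steps.

1. A bounded number of Clebsch-Gordan squarings turns a channel of $v$ into a nonzero vector $q$ whose spin is a small power of $L$.
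2. Either $q$ has few weights along some axis, or its stabilizer is finite and the vectors fixed by it are cheap. In the second case, Lemma 3.4 separates $v$ from $w$ at order $L^{1-\varepsilon}$.
3. In the first case, the $N$-fixed vectors are cheap, which forces $w$ to be a twist of $v$ after a rotation. A count of short relations then bounds $D_N$.
4. A $T$-invariant monomial of degree $n$ may have rank $nL$. On $E_S$, however, it agrees with a polynomial of rank $O(\sqrt n\,L+nk)$. Transferring that polynomial proves Theorem 4.1.
5. The same estimate gives $D\le2L$ unless there are exactly two positive weights, both within a constant of $L$. For those signals we construct the invariants directly.

*Proof of the lower bound in Theorem 4.2.* Let $L\ge3$. On the equator of the unit sphere, place a regular $L$-gon with a vertex at azimuth $0$ and a regular $(L-1)$-gon with a vertex at azimuth $\varphi$. Add the north pole $u$. Let $v_\varphi\in W_L$ collect the harmonic coefficients of these $2L$ points. Then $S=\{L-1,L\}$, the lattice $\Lambda$ is generated by a relation of length $2L-1$, and $v_{-\varphi}$ is a twist of $v_\varphi$.

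Let $I$ be an invariant of degree at most $2L-1$, and expand it on $E_S$ in $T$-invariant monomials. Each monomial is either unchanged by twists, or spends its entire degree on the generating relation and contains no coordinate of weight $0$. Hence $I(v_\varphi)-I(v_{-\varphi})$ does not change when the pole is removed. Without the pole, the two configurations are related by a half-turn. Thus $I(v_\varphi)=I(v_{-\varphi})$.

A rotation that takes $v_\varphi$ to $v_{-\varphi}$ fixes their spin $1$ component, which is a nonzero multiple of $u$. It therefore lies in $T$, and this forces $e^{2iL(L-1)\varphi}=1$. For $\varphi=\pi/(2L(L-1))$ the orbits are distinct, so $D(v_\varphi,v_{-\varphi})\ge2L$. ∎

**Remark 4.3.** Two comments on these results are in order.

- Hard instances are sparse. For fixed $\delta>0$ and large $L$, a pair that needs order $\delta L$ has only $O(1/\delta)$ weights, counted over all channels together.
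- We have not computed $L_0$, and our proof gives a very large value. Some threshold is necessary, since the triple product of three vectors shows that $\nu(1)\ge3$. For arbitrary $L$ we obtain $\nu(L)\le2\max(L,L_0)$.

## 5 Related Work

Degree bounds for rotation invariants go back to the theory of binary forms. The work of Jordan (1876) gives $\nu(L)=O(L^6)$, and Derksen (2001) proved polynomial bounds for every fixed reductive group in characteristic zero. These results bound the degrees of generators, which is more than separation requires. We apply Derksen's theorem only at spins much smaller than $L$.

In signal processing, the emphasis has been on generic inputs. Kakarala (2012) proved that the bispectrum is complete under a rank condition on the Fourier coefficients. Bandeira et al. (2023) related generic and worst-case orbit recovery to invariant theory for all compact groups. The sharp worst-case rate for the circle is due to Bandeira et al. (2020).

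For atomic environments, Pozdnyakov et al. (2020) showed that orders two and three are incomplete. The closest examples to ours are the coaxial rings of Domina & Ceriotti (2026), who observe that rings of nine and ten atoms cannot be resolved below order $19$ at $L=10$. Our lower bound is their construction with one polar atom added, which gains one order. Hordan et al. (2026) use counter-rotating polygons as well, and prove that separating clouds of $n$ points in $\mathbb R^3$ requires degree $\Theta(n^2)$ *in the point coordinates*. Our degree is measured in the harmonic coefficients and does not depend on a number of points.

Several of our tools have known antecedents. Lemma 3.4 is a quantitative form of the Grosshans transfer principle, which Derksen & Makam (2019) use for lower bounds. The dimension count in Lemma B.1 is modeled on the quantum Hamming bound (Ekert & Macchiavello, 1996). The ordering of zero-sum sequences in Lemma C.1 is the standard argument behind the bound of Lambert (1987). Blum-Smith et al. (2023) use the geometry of relation lattices to bound degrees for abelian groups.

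## 6 Example Applications

Throughout this section, $L\ge L_0$.

**Atom-Centered Descriptors.** The coefficients of a neighbor density with angular cutoff $L$ form a signal of band limit $L$, for any finite set of radial functions and chemical species. By Theorem 4.2, the correlations of order at most $2L$ retain all rotation invariant information in these coefficients. Order $2L-1$ already fails for an environment of $2L$ identical atoms at equal distance from the center.

**Orbit Recovery.** Suppose that one observes independent samples $gx+\sigma\xi$, where $g$ is Haar distributed on $G$ and $\xi$ is standard Gaussian. Fix $v,w$ in different orbits. As $\sigma\to\infty$, the number of samples needed to decide between $x=v$ and $x=w$ with error probability at most $1/3$ is $\Theta(\sigma^{2D(v,w)})$, with constants depending on the pair (Bandeira et al., 2023).

**Corollary 6.1.** *Any two distinct orbits of band limit $L$ can be distinguished from $O(\sigma^{4L})$ samples, and some pair requires $\Omega(\sigma^{4L})$ samples.*

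**Reflections.** Many descriptors discard pseudoscalars and are invariant under $\mathrm O(3)$. Let the inversion $\iota$ act on spin $l$ by $(-1)^l$.

**Corollary 6.2.** *The worst-case separating order for $\mathrm O(3)$ at band limit $L$ lies between $4L-6$ and $4L$.*

*Proof.* Let $w\notin\mathrm O(3)v$. Theorem 4.2 separates $v$ from $w$ and from $\iota w$. A linear combination $P$ of the two invariants satisfies $P(v)\notin\{P(w),P(\iota w)\}$. Then $(P(x)-P(v))(P(\iota x)-P(v))$ is $\mathrm O(3)$-invariant, has degree at most $4L$, and vanishes at $v$ but not at $w$.

Conversely, let $l\in\{L-1,L\}$ be odd. Let $f_\varphi\in V_l^{\mathbb R}$ have weights $\pm l,\pm(l-1)$, with coordinates $1$ and $e^{i\varphi}$ at $l$ and $l-1$. A $T$-invariant monomial that represents $h$ times the generating relation has degree at least $|h|(2l-1)$, and its degree has the parity of $h$. All $\mathrm O(3)$-invariants on $V_l^{\mathbb R}$ are even, so those of degree below $4l-2$ are constant in $\varphi$. By Lemma B.3, an orthogonal map that takes $f_0$ to $f_\varphi$ preserves the axis. On the orbit of $f_0$ under $N\times\{1,\iota\}$, the monomial of the generating relation takes at most four values. Hence $f_\varphi\notin\mathrm O(3)f_0$ for all but finitely many angles $\varphi$. ∎

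## 7 Conclusions and Future Work

For large band limits, every pair of signals that is hard to separate under $\mathrm{SO}(3)$ comes from a planar phase ambiguity. This determines the worst-case correlation order, $2L$, and with it the worst-case sample complexity exponent.

It remains to find the band limit from which the formula holds, since the cutoffs used in practice are small. Our results also concern exact separation and give no stability estimate. Finally, one may ask whether the hard instances for other compact groups reduce to the normalizer of a maximal torus in the same way.

## References

- A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.
- A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.
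- A. P. Bartók, R. Kondor, G. Csányi. On representing chemical environments. *Phys. Rev. B*, 2013.
- B. Blum-Smith, T. Garcia, R. Hidalgo, C. Rodriguez. Degree bounds for fields of rational invariants of $\mathbb Z/p\mathbb Z$ and other finite groups. arXiv:2303.05626, 2023.
- J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
- H. Derksen. Polynomial bounds for rings of invariants. *Proc. Amer. Math. Soc.*, 2001.
- H. Derksen, V. Makam. An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. arXiv:1902.10773, 2019.
- M. Domina, M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984, 2026.
- R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. *Phys. Rev. B*, 2019.
- A. Ekert, C. Macchiavello. Quantum error correction for communication. *Phys. Rev. Lett.*, 1996.
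- S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- C. Jordan. Mémoire sur les covariants des formes binaires. *J. Math. Pures Appl.*, 1876, with a second memoir in 1879.
- R. Kakarala. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach. *J. Math. Imaging Vis.*, 2012.
- R. Kondor, Z. Lin, S. Trivedi. Clebsch-Gordan nets: a fully Fourier space spherical convolutional neural network. *NeurIPS*, 2018.
- J.-L. Lambert. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *C. R. Acad. Sci. Paris*, 1987.
- L. Lang, M. Weiler. A Wigner-Eckart theorem for group equivariant convolution kernels. *ICLR*, 2021.
- S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, M. Ceriotti. Incompleteness of atomic structure representations. *Phys. Rev. Lett.*, 2020.
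- D. A. Varshalovich, A. N. Moskalev, V. K. Khersonskii. *Quantum Theory of Angular Momentum*. World Scientific, 1988.

# Appendix

Appendix A collects classical facts. Appendix B finds the axis, and Appendix C treats the planar problem. Appendix D combines them to prove Theorem 4.1, and Appendix E completes the proof of Theorem 4.2.

Throughout, $v$ and $w$ lie in different orbits and $D=D(v,w)$. The letter $C$ denotes absolute constants that may change from line to line, and $L$ is sufficiently large.

We may assume that the quadratic invariants of $v$ and $w$ agree. Their channels of each spin then have the same Gram matrix, and so satisfy the same linear relations. Let $L'$ be the largest spin of a nonzero channel. If $L'$ is below a fixed constant, discarding dependent channels leaves finitely many possible signal spaces. Then $D\le C$, and both upper bounds hold for large $L$. Otherwise we discard the zero channels and prove the stronger statements with $L'$ in place of $L$. **We therefore assume that $v$ has a nonzero channel of spin $L$.**

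## A Clebsch-Gordan Coefficients and Covariants

For $p\in V_l$ and $p'\in V_{l'}$, let $[p\otimes p']_J\in V_J$ be the spin $J$ component of $p\otimes p'$. For basis vectors $e^l_m$ and $e^{l'}_{m'}$, call $J$ *admissible* if $\max(|l-l'|,|m+m'|)\le J\le l+l'$.

**Lemma A.1 (Nonvanishing).** *Write $[e^l_m\otimes e^{l'}_{m'}]_J=c_J\,e^J_{m+m'}$ for admissible $J$.*

*(a) The coefficient $c_J$ is nonzero at the smallest and at the largest admissible $J$. If $|m|=l$ or $|m'|=l'$, it is nonzero at every admissible $J$.*

*(b) No two consecutive coefficients vanish.*

*(c) If $l=l'$ and $m\ne m'$, then $c_{J-1}$ and $c_{J+1}$ do not both vanish.*

*Proof.* We use two standard formulas (Varshalovich et al., 1988, Chapter 8). In the cases listed in (a), Racah's sum for $c_J$ has a single term. Next, in the basis $(e^J_{m+m'})_J$, the operator $\mathsf J_u\otimes1$ is tridiagonal with nonzero off-diagonal entries. The vector $(c_J)_J$ is an eigenvector with eigenvalue $m$, which gives (b). If $l=l'$, the diagonal entries equal $(m+m')/2$ by exchange symmetry. Thus $c_{J-1}=c_{J+1}=0$ implies $(m-m')c_J=0$, and (c) follows from (b). ∎

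We identify $V_l$ with the binary forms of degree $2l$, where $e^l_m$ is proportional to $X^{l+m}Y^{l-m}$. The product $pp'$ is then a nonzero multiple of $[p\otimes p']_{l+l'}$. Oriented axes correspond to points of the projective line. The order of vanishing of $p\in V_l$ at such a point is $l$ minus the largest weight of $p$ along that axis.

Under this product, the covariants on $W_s$ form the ring of $\mathrm{SL}_2(\mathbb C)$-invariants of $(W_s\otimes\mathbb C)\oplus\mathbb C^2$. For a fixed group, Derksen's bound is polynomial in the dimension of the representation and in the degree of its matrix entries. Here it takes the following form.

**Theorem A.2 (Derksen, 2001).** *There is an absolute constant $A\ge1$ such that, for all $s\ge2$, the algebra of covariants on $W_s$ is generated by covariants of degree at most $s^A$.*

In particular, invariants of degree at most $s^A$ separate the orbits in $W_s$.

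**Lemma A.3 (Values of Covariants).** *Let $s\ge2$ and let $y\in W_s$ have stabilizer $H$. Every $H$-fixed $p\in V_J$ equals $F(y)$ for a covariant $F$ of degree at most $Js^A$.*

*Proof.* The map $gy\mapsto gp$ is well defined and equivariant on the orbit, and hence continuous (Lang & Weiler, 2021, Proposition C.5). Approximating it uniformly by polynomials and averaging over $G$ gives covariants whose values at $y$ tend to $p$. The values of covariants at $y$ form a linear subspace, so one of them equals $p$. Expand that covariant in the generators of Theorem A.2. Each term has at most $J$ factors of positive type, and the factors of type $0$ can be replaced by their values at $y$. ∎

## B Finding an Axis

### B.1 Descent to a Small Spin

**Lemma B.1.** *Let $l$ be large and $0\ne f\in V_l^{\mathbb R}$. Then $[f\otimes f]_i\ne0$ for some $i$ with $l^{1/3}<i\le l^{3/4}$.*

*Proof.* Decompose $\operatorname{End}(V_l)=\bigoplus_{i=0}^{2l}\mathcal T_i$ by spin. Each $\mathcal T_i$ is closed under adjoints, and $\mathcal T_i\mathcal T_{i'}$ contains only spins between $|i-i'|$ and $i+i'$. Since $f$ is real, the Wigner-Eckart theorem shows that $\langle f,tf\rangle$ is a linear function of $[f\otimes f]_i$ for every $t\in\mathcal T_i$.

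We claim that $\dim\mathcal T_if\ge i+1$. The lines in $V_l$ that violate this form a closed $\mathrm{SL}_2(\mathbb C)$-invariant subset of $\mathbb P(V_l)$. If this subset is nonempty, it contains the highest weight line $\mathbb Ce^l_l$. However, $\mathcal T_ie^l_l$ contains $e^l_l,\dots,e^l_{l-i}$ by the Wigner-Eckart theorem and Lemma A.1(a). This proves the claim.

Suppose that the lemma fails. Choose at least $l^{5/12}/8$ integers $i\in[l^{3/4}/4,\,l^{3/4}/2]$ whose pairwise distances exceed $l^{1/3}$. The corresponding spaces $\mathcal T_if$ are mutually orthogonal. Hence $2l+1\ge l^{7/6}/32$, which is false for large $l$. ∎

Fix $t$ with $(3/4)^t\le1/(2A+2)$, and put
$$C_0=2^t,\qquad\rho=3^{-t},\qquad\eta=\rho/(A+2).$$
Apply Lemma B.1 $t$ times, starting from a nonzero channel of $v$ of spin $L$. We obtain a homogeneous covariant $Q:V\to V_j^{\mathbb R}$ of degree $C_0$ with
$$q:=Q(v)\ne0,\qquad j\ge L^\rho,\qquad j^{A+1}\le\sqrt L. \tag{1}$$
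If $Q(w)\notin Gq$, then $D\le C_0j^A\le C_0\sqrt L$ by Theorem A.2. Otherwise we rotate $w$ so that $Q(w)=q$, and we assume this from now on. The value at $q$ of any covariant of degree $n$ then has cost at most $C_0n$.

### B.2 Cheap Separation or Few Weights

**Lemma B.2.** *Either $D\le CL^{1-\eta}$, or $q$ has at most $121L^\eta$ weights along some axis.*

*Proof.* Let $K$ be the stabilizer of $q$. If $K$ is infinite, it contains a circle group, and $q$ has a single weight along the axis of that group. So let $K$ be finite. Let $d(x)$ be the largest weight of $q$ along the axis $x$, and put $d=\min_xd(x)$. Since $q$ is real, its weights along $x$ lie in $[-d(x),d(x)]$.

*Case 1: $d\ge L^\eta|K|$.* Consider the $K$-fixed forms $q_i=[q\otimes q]_i$ with $2d\le i\le2j$. For $i=2d(x)$, the weight $i$ coordinate of $q_i$ along $x$ is a nonzero multiple of the square of the top coordinate of $q$, by Lemma A.1(a). Thus the $q_i$ have no common zero on the projective line. The ideal that they generate therefore contains two coprime forms of degree $4j$, and hence all forms of degree at least $8j-1$. Averaging over $K$ gives
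$$V_J^K=\sum\nolimits_{i}q_i\,V_{J-i}^K\qquad\text{for }J\ge4j .$$
Each use of this identity lowers $J$ by at least $2d$ and takes two factors of $q$. For $J<4j$ we use Lemma A.3. Consequently, every vector of $V_J^K$ has cost at most $C_0(J/d+4j^{A+1})$.

Choose a linear form $\lambda$ with $\lambda(v)\notin\lambda(Kw)$. The $K$-invariant $\prod_{g\in K}(\lambda(gx)-\lambda(v))$ separates $v$ from $w$. It has degree $|K|\le d\le j$ and rank at most $|K|L$. By Lemma 3.4 and (1),
$$D\le j+C_0\big(L^{1-\eta}+4\sqrt L\big)\le CL^{1-\eta}.$$

*Case 2: $d<L^\eta|K|$.* Choose $x$ with $d(x)=d$. If $|K|\le60$, there are at most $120L^\eta+1$ weights along $x$.

If $|K|>60$, then $K$ is cyclic or dihedral. It contains a rotation of order $o\ge|K|/2>30$ about some axis $x_0$, and all weights along $x_0$ are multiples of $o$. If $x=\pm x_0$, there are at most $4L^\eta+1$ such weights. If not, $x$ has $o$ distinct images under the powers of this rotation, and each is a zero of $q$ of order $j-d$. Then $o(j-d)\le2j$, so $j\le2d<4L^\eta o$. Hence there are at most $8L^\eta+1$ weights along $x_0$. ∎

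### B.3 Computing the Axis

**Lemma B.3 (Uniqueness of the Axis).** *If $0\ne p\in V_j$ has at most $s$ weights along each of two non-parallel axes $u,u'$, then $2j+1\le2s^2$.*

*Proof.* Filter $V_j$ by the spaces obtained from $p$ by applying polynomials of degree at most $n$ in the Lie algebra. These spaces exhaust $V_j$ by irreducibility. The associated graded space is a quotient of $\mathbb C[X_1,X_2,X_3]$ by an ideal that contains the leading term of every operator annihilating $p$. The Casimir relation contributes $X\cdot X$. The two weight conditions contribute $(u\cdot X)^s$ and $(u'\cdot X)^s$. These three forms have no common zero other than $0$, since $u\times u'$ is real and nonzero. They thus define a complete intersection whose coordinate ring has dimension $2s^2$. ∎

**Lemma B.4 (Cost of the Axis).** *If $q$ has $s$ weights along $u$ and $j\ge s^2$, then $e^2_0$ has cost at most $4C_0(2s)^A$.*

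*Proof.* Let $\pi$ be the monic polynomial whose roots are the $s$ weights. Let $y\in W_{2s}$ collect the components $[q\otimes q]_i$ with $i\le2s$. The operator $\pi(\mathsf J_u)^2$ has rank at most $2s$, so $\|\pi(\mathsf J_u)g^{-1}q\|^2$ is a linear function of $g^{-1}y$. It vanishes for $g=1$, and hence for every $g$ that fixes $y$. For such $g$, the vector $q$ has at most $s$ weights along $gu$, and Lemma B.3 gives $gu=\pm u$. The stabilizer of $y$ therefore fixes $e^2_0$. Now apply Lemma A.3 to $y$, which is quadratic in $q$. ∎

## C The Planar Problem

In this appendix, $w$ is a twist of $v$ with character $\chi$. Since $w\notin Tv$, we have $\chi\ne1$, and in particular $k\ge2$.

**Lemma C.1 (Short Relations).** *Let $\Lambda'\subsetneq\Lambda$ be a subgroup, and let $r$ be a shortest element of $\Lambda\setminus\Lambda'$. Then $|r|\le15L/k$. If $k\ge3$, then also $|r|\le9L/5$.*

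*Proof.* Write $r$ as a zero-sum sequence of $n=|r|$ elements of $\pm S$. Order it by adding a positive term whenever the partial sum is at most $0$, and a negative term otherwise. The partial sums $p_0,\dots,p_{n-1}$ then form a closed walk in $\mathcal I=\{1-L,\dots,L\}$.

If $p_i-p_{i'}$ is a sum of $h$ elements of $\pm S$, then $i$ and $i'$ have cyclic distance at most $h$. Indeed, otherwise both arcs between them are longer than $h$. Closing each arc with the shortcut gives two relations that are shorter than $r$ and add up to $r$. Both lie in $\Lambda'$, which contradicts $r\notin\Lambda'$.

With $h=0$, this shows that the $p_i$ are distinct. With $h=2$, it shows that an integer can be written as $p_i+a$ with $a\in S$ in at most five ways. These $nk$ sums take at most $3L$ values, so $nk\le15L$.

For each $a\in S$, the set $\mathcal I$ contains at least $L$ pairs $\{p,p+a\}$. Each of the $2L-n$ unvisited points belongs to at most two of them. Hence at least $2n-3L$ of these pairs consist of visited points. With $h=1$, each such pair is one of the $n$ steps of the walk. Thus $k(2n-3L)\le n$, which gives $n\le9L/5$ when $k\ge3$. ∎

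**Lemma C.2.** *For any two proper subgroups of $\Lambda$, there is an $r\in\Lambda$ outside both with $|r|\le30L/k$. If $k\ge3$, one can also achieve $|r|\le1.9L$.*

*Proof.* If $r'$ lies outside the first subgroup and $r''$ outside the second, then one of $r'$, $r''$ and $r'+r''$ lies outside both. Lemma C.1 thus gives the first bound, and the second for $k\ge16$.

Let $3\le k\le15$. The lattice $\Lambda$ has dimension $k-1$ and covolume at most $\sqrt k\,L$. It therefore has a basis $r_1,\dots,r_{k-1}$, ordered by length, with $\prod_i|r_i|\le CL$ (Cassels, 1959). All lengths are at least $1$, so $|r_i|\le C\sqrt L$ for $i\le k-2$. Let $\Lambda'$ be generated by these short vectors.

Lemma C.1 gives a relation $r$ of length at most $9L/5$ with $r\equiv hr_{k-1}$ modulo $\Lambda'$, where $h\ne0$. Then $r_{k-1}-r/h$ lies in the real span of $\Lambda'$. After changing $r_{k-1}$ by an element of $\Lambda'$, we may assume that $|r_{k-1}|\le9L/5+C\sqrt L$. Each proper subgroup misses a basis vector. Hence a basis vector, or the sum of two different ones, lies outside both subgroups. Its length is at most $9L/5+C\sqrt L\le1.9L$. ∎

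For $a\in S$, pick a channel in which $v_a$ is nonzero, and let $\zeta_{\pm a}$ be its coordinates of weight $\pm a$. For $r\in\Lambda$, put $M_r=\prod_a\zeta_{\pm a}^{|r_a|}$, where each sign is that of $r_a$. This monomial is $T$-invariant, $M_r(v)\ne0$, and
$$M_r(w)=\chi(r)M_r(v),\qquad M_r(\tau w)=\overline{\chi(r)}M_r(\tau v). \tag{2}$$

**Proposition C.3.** *There are a relation $r$ and a $T$-invariant monomial $\mu$ of degree at most two, possibly $\mu=1$, such that the $N$-invariant $M+M\circ\tau$ with $M=\mu M_r$ separates $v$ from $w$. The relation satisfies the bounds of Lemma C.2. If $k=2$, it can be taken to generate $\Lambda$.*

*Proof.* Suppose first that $\tau v$ is a twist of $v$, with character $\psi$. Since $w\notin Nv$, the character $\chi$ differs from both $1$ and $\psi$. By (2), the values of $M_r+M_r\circ\tau$ at $w$ and $v$ differ by
$$\big(\chi(r)-1\big)\big(1-\overline{\chi(r)}\psi(r)\big)M_r(v).$$
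It suffices to choose $r$ outside the kernels of $\chi$ and $\overline\chi\psi$.

If $\tau v$ is not a twist of $v$, then some $T$-invariant monomial $\mu$ of degree at most two has $\mu(v)\ne\mu(\tau v)$. This monomial is unchanged by twists. Choose $r$ with $\chi(r)\ne1$, and put $\Delta=M_r(w)-M_r(v)\ne0$ and $\Delta'=M_r(\tau w)-M_r(\tau v)$. The numbers $\Delta+\Delta'$ and $\mu(v)\Delta+\mu(\tau v)\Delta'$ cannot both vanish, so $M=M_r$ or $M=\mu M_r$ works.

If $k=2$, then $\Lambda$ is cyclic, and a generator lies outside every proper subgroup. ∎

For $S=\{a,b\}$, the generator has length $(a+b)/\gcd(a,b)$, which is at most $L$ unless $a$ and $b$ are coprime. Proposition C.3 thus proves both bounds on $D_N$ in Theorem 4.1.

## D Proof of the Reduction to the Plane

Put $\varepsilon=\eta/2$ and assume that $D>L^{1-\varepsilon}$. By Lemma B.2, there is an axis $u$ along which the number $s$ of weights of $q$ is at most $121L^\eta$. Since $2\eta<\rho$, Lemma B.4 applies.

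### D.1 The Cost of Zonal Harmonics

The $N$-fixed vectors are the multiples of $e^i_0$ with $i$ even. Let $z(J)$ be the least common bound on their costs for $i\le J$. A product of such vectors is again of this form, so
$$z(J)\le\lceil J/2l\rceil\,z(2l)\qquad\text{for all }l\ge1. \tag{3}$$
In particular, $z(J)\le Cs^AJ$ by Lemma B.4.

**Lemma D.1.** *Let $F:V\to V_l^{\mathbb R}$ be a covariant of degree $n$. Suppose that $F(v)\ne0$ has at most $s'$ weights, and that $|F(w)_m|=|F(v)_m|$ for all $m$. Then $z(2l)\le2n+z(2s')$.*

*Proof.* Pick a weight $a$ of $F(v)$. Let $\Pi_{\pm a}$ be polynomials in $\mathsf J_u$ of degree below $s'$ that equal $1$ at $\pm a$ and $0$ at the other weights of $F(v)$. Let $i$ be even with $2\le i\le2l$. By Lemma A.1(b), $[e^l_a\otimes e^l_{-a}]_{i'}\ne0$ for some $i'\in\{i-1,i\}$. The quadratic map
$$f\mapsto[\Pi_af\otimes\Pi_{-a}f]_{i'}\,(e^1_0)^{i-i'}$$
is $T$-equivariant and has rank at most $2s'$. At each of $F(v)$, $F(w)$, $\tau F(v)$ and $\tau F(w)$, its value is the same nonzero multiple of $|F(v)_a|^2e^i_0$. Its average over $N$ therefore takes that value at $F(v)$ and $F(w)$. Compose the average with $F$ and apply Lemma 3.4. ∎

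Taking $F=Q$ gives $z(2j)\le B$, where $B:=Cs^{A+1}\le CL^{\rho-\eta}$. By (3),
$$z(J)\le B(1+J/j). \tag{4}$$

Suppose that neither $w$ nor $\tau w$ is a twist of $v$. Then some $T$-invariant $P$ of degree at most two satisfies $P(v)\notin\{P(w),P(\tau w)\}$. The $N$-invariant $(P(x)-P(v))(P(\tau x)-P(v))$ separates $v$ from $w$. Lemma 3.4, (1) and (4) give $D\le4+z(4L)\le CL^{1-\eta}$, contrary to our assumption. Replacing $w$ by $\tau w$ does not change $z$, so we may assume that **$w$ is a twist of $v$**.

Lemma D.1 now applies to a nonzero channel of spin $L$, with $s'=2k+1$. Together with (3) and (4), it gives
$$z(J)\le CB\,(1+k/j)(1+J/L). \tag{5}$$

### D.2 Lowering the Rank of a Monomial

Write $x_{c,m}$ for the coordinate of weight $m$ in the channel $x_c$.

**Lemma D.2.** *Let $M=\prod_{i=1}^nx_{c_i,m_i}$ with $m_i\in\{0\}\cup\pm S$, and put $l_i=l_{c_i}$. Suppose that $\mathbf e=\bigotimes_ie^{l_i}_{m_i}$ has a nonzero isotypic component $\mathbf e_J$ of spin $J$. Then $M$ agrees on $E_S$ with a homogeneous polynomial of degree $n$ and rank at most $J+2kn$, which transforms under $T$ as $M$ does.*

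*If $M$ is $T$-invariant, there is such a $J$ with*
$$J^2\le\sum\nolimits_i\big(l_i(l_i+1)-m_i^2\big). \tag{6}$$

*Proof.* Let $\Pi_m$ be the polynomial in $\mathsf J_u$ of degree $2k$ that equals $1$ at $m$ and $0$ on the rest of $\{0\}\cup\pm S$. Consider
$$P(x)=\|\mathbf e_J\|^{-2}\,\Big\langle\mathbf e_J,\ \bigotimes\nolimits_i\Pi_{m_i}x_{c_i}\Big\rangle ,$$
with the inner product linear in its second argument. On $E_S$, the tensor product equals $M(x)\mathbf e$, so $P=M$ there. The functional $\langle\mathbf e_J,\cdot\rangle$ has rank $J$, and each $\Pi_{m_i}$ has rank at most $2k$. The $\Pi_{m_i}$ commute with $T$, and $\mathbf e_J$ has the same weight as $\mathbf e$. This proves the first claim.

The expectation of the total Casimir operator in the product vector $\mathbf e$ is $\sum_il_i(l_i+1)+\sum_{i\ne i'}m_im_{i'}$. If $\sum_im_i=0$, this equals the right-hand side of (6). It is also a weighted average of $J(J+1)$ over the spins that occur in $\mathbf e$, which proves the second claim. ∎

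*Proof of Theorem 4.1.* Every $G$-invariant is $N$-invariant, so $D_N\le D$. Let $n=D_N(v,w)$. By Appendix C, $nk\le32L$.

On $E_S$, every $N$-invariant is a linear combination of polynomials $M+M\circ\tau$, where $M$ is a $T$-invariant monomial. One of these, of degree $n$, separates $v$ from $w$. Replace $M$ by the polynomial $P$ from Lemma D.2. Then $P+P\circ\tau$ is a separating $N$-invariant of degree $n$ and rank at most $\sqrt n\,(L+1)+2kn\le C\sqrt n\,L$. By Lemma 3.4, (5) and (1),
$$D-n\ \le\ CB(1+k/j)\sqrt n\ \le\ CB\big(\sqrt L+L/j\big)\ \le\ CL^{1-\eta}\ \le\ L^{1-\varepsilon}.$$
The bounds on $D_N$ were proved in Appendix C. ∎

## E Proof of the Exact Bound

Assume for a contradiction that $D>2L$. We are then in the situation of Appendix D. By Theorem 4.1, $S=\{a,b\}$ with coprime $a>b$.

### E.1 Reduction to Weights near the Band Limit

The weights of $q=Q(v)$ are sums of $C_0$ elements of $\{0,\pm a,\pm b\}$, so $s\le5^{C_0}$. Hence $B$ is bounded by an absolute constant, and (5) becomes $z(J)\le C(1+J/L)$.

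The separating monomial of Proposition C.3 has $a+b$ factors whose weights have absolute value at least $b$, and at most two further factors. The right-hand side of (6) is therefore at most $CL^2(L-b)$. Lemmas D.2 and 3.4 give
$$D\ \le\ a+b+2+C\sqrt{L-b}\ \le\ 2L-(L-b)+2+C\sqrt{L-b}.$$
Since $D>2L$, it follows that $L-b\le C_1$ for an absolute integer constant $C_1$.

### E.2 Invariants of Minimal Degree

Put $\delta=a-b\le C_1$ and $\kappa=b-1$. Let $\alpha_c$, $\beta_c$ and $\gamma_c$ be the coordinates of weights $a$, $-b$ and $0$, in the channels where they exist. We extend polynomial maps to $V\otimes\mathbb C$. We write $P\equiv P'$ if two maps agree after all other coordinates, and all products of two $\gamma$'s, are set to zero.

**Lemma E.1.** *There are a spin $i$ with $C_1<i\le C_1+4$, a homogeneous quadratic covariant $R$ of type $i$, and a bilinear form $\xi$ in $(\alpha,\beta)$, such that $R\equiv\xi\,e^i_\delta$ and $\xi(v)\ne0$.*

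*Proof.* Take $R(x)=[x_c\otimes x_{c'}]_i$. The products of two of our coordinates have weights $2a,-2b,a,-b,\delta$ and $0$. The first four exceed $i$ in absolute value, and weight $0$ comes from two $\gamma$'s. So $R$ has the stated form.

If some channel $c$ has $\alpha_c(v)\beta_c(v)\ne0$, take $c'=c$ and $i$ even. Then $\xi$ is $2\alpha_c\beta_c$ times a Clebsch-Gordan coefficient. By Lemma A.1(c), this coefficient is nonzero for one of the two even values of $i$. If there is no such channel, choose $c,c'$ with $\alpha_c(v)\beta_{c'}(v)\ne0$. Only this product contributes to $\xi(v)$, and Lemma A.1(b) supplies $i$. ∎

**Lemma E.2.** *Let $\mu$ be a monomial $\alpha_c\beta_{c_0}\cdots\beta_{c_\delta}$, possibly multiplied by one $\gamma_{c'}$. There is a homogeneous $G$-invariant $I$ with $I\equiv\mu\,\xi^\kappa$. Its degree is $a+b$, or $a+b+1$ if the factor $\gamma_{c'}$ is present.*

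*Proof.* The tensor $\mathbf e$ attached to $\mu$ in Lemma D.2 has weight $a-(\delta+1)b=-\kappa\delta$. Couple its factors of weight $-b$ to their largest spin, which is at most $(\delta+1)L$. Then couple in the factor of weight $a$, and after it the factor of weight $0$ if present, each time to the smallest admissible spin. The result is nonzero by Lemma A.1(a). Its spin is at most $\kappa\delta+C$, because $L-b\le C_1$.

By Lemma D.2, $\mu$ agrees on $E_S$ with a polynomial of rank at most $\kappa\delta+C_2$, where $C_2$ is an absolute integer constant. This polynomial transforms under $T$ as a coordinate of weight $-\kappa\delta$. Decomposing it by spin, we obtain homogeneous covariants $F_J$ of type $J$ and of the same degree as $\mu$, with
$$\mu\equiv\sum_{J=\kappa\delta}^{\kappa\delta+C_2}(F_J)_{-\kappa\delta}. \tag{7}$$

Next, write $\kappa=\kappa_1+2\kappa_2$ with $\kappa_1\in\{C_2,C_2+1\}$, and consider the covariants
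$$R_J=\big[R^{\kappa_1}\otimes([R\otimes R]_{2\delta})^{\kappa_2}\big]_J$$
of degree $2\kappa$. By Lemmas E.1 and A.1(a), the two factors are congruent to nonzero multiples of $\xi^{\kappa_1}e^{\kappa_1i}_{\kappa_1\delta}$ and $\xi^{2\kappa_2}e^{2\kappa_2\delta}_{2\kappa_2\delta}$. Since $\kappa$ is large, the admissible spins run from $\kappa\delta$ to $\kappa\delta+\kappa_1(i-\delta)$. This range includes every $J$ in (7), because $i>\delta$. The second factor is a highest weight vector, so Lemma A.1(a) allows us to rescale $R_J$ such that $R_J\equiv\xi^\kappa e^J_{\kappa\delta}$.

Let $I=\sum_J(F_J,R_J)$, using the invariant bilinear pairing with $(e^J_{-\kappa\delta},e^J_{\kappa\delta})=1$. By (7), $I\equiv\mu\,\xi^\kappa$. Its degree is $\deg\mu+2\kappa$, and $\delta+2+2\kappa=a+b$. ∎

### E.3 Conclusion of the Proof

*Proof of the upper bound in Theorem 4.2.* Let $I$ be as in Lemma E.2, and put $M=\mu\,\xi^\kappa$. Expand $I$ on $E_S$ in monomials. Each monomial is $T$-invariant and so represents $h$ times the generating relation, which has $b$ terms $a$ and $a$ terms $-b$.

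Since $\deg I\le a+b+1$, we have $h\in\{-1,0,1\}$. A monomial with $h=1$ consists of $\alpha$'s, $\beta$'s and at most one $\gamma$, so it is unaffected by the reduction that defines $\equiv$. The monomials with $h\le0$ are congruent to zero. The part of $I$ with $h=1$ is therefore exactly $M$. By $\tau$-invariance, the part with $h=-1$ is $M\circ\tau$. The part with $h=0$ is unchanged by twists.

Let $\omega\ne1$ be the value of $\chi$ on the generating relation. Since $a+b+1\le2L<D$,
$$0=I(w)-I(v)=(\omega-1)M(v)+(\overline\omega-1)M(\tau v).$$
As $\overline\omega-1=-\overline\omega(\omega-1)$, this gives $M(\tau v)=\omega M(v)=M(w)$.

Now let $\mu$ range over all choices of channels. The tensor
$$\xi^\kappa\,\alpha\otimes\beta^{\otimes(\delta+1)}$$
takes the same nonzero value at $\tau v$ and at $w$. Its product with $\gamma$ also agrees at the two points. It follows that
$$\gamma(\tau v)=\gamma(w),\qquad\alpha(\tau v)=\lambda\,\alpha(w),\qquad\beta(\tau v)=\lambda'\beta(w)$$
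for some scalars $\lambda,\lambda'$. Twists and $\tau$ preserve the norm of each weight component of a real signal, so $|\lambda|=|\lambda'|=1$. Since $\xi$ is bilinear, the equality of tensors also gives $\lambda^{1+\kappa}\lambda'^{\,\delta+1+\kappa}=1$, that is, $\lambda^b\lambda'^{\,a}=1$.

Thus $\tau v$ is a twist of $w$ with trivial character, and so $\tau v\in Tw$. This contradicts the assumption that $v$ and $w$ lie in different orbits. Hence $D\le2L$. ∎
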